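# Optimal rates for inertial forward–backward methods in vector optimization with prescribed scalarizations and no level set constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study forward–backward methods for convex vector optimization problems with $m\ge2$ objectives, ordered by any closed convex pointed cone with nonempty interior. The $n$-th step has step size $1/L$, must use the $n$-th term of an arbitrary prescribed sequence of linear scalarizations, and is not constrained to a level set. For problems with bounded domain and bounded values we give an inertial algorithm with memory whose weak efficiency error after $n$ steps is $O(n^{-\kappa_m})$, where $\kappa_m=2(m+3)/(m^2+4m-1)$. In infinite-dimensional Hilbert spaces no deterministic method of this kind has a better worst-case order. Without inertia the optimal order is $n^{-2/(m+1)}$. Thus the rate $1/n$, which is available with level set constraints, is lost for every $m\ge2$. If the scalarization is instead picked by the solver of the intermediate problem, and only its answers and their values are observed, then no method succeeds on all problems, even in the plane.

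**KEYWORDS** Vector optimization problems; inertial forward–backward algorithms; weakly efficient solutions; convergence rates; lower complexity bounds

## 1. Introduction and preliminaries

This paper determines the cost of removing the level set constraints from forward–backward methods for vector optimization with changing scalarizations. Extending the proximal method of Bonnel, Iusem and Svaiter [2], Boţ and Grad [1] vector-minimize a sum $\Phi=F+G$ by inertial forward–backward steps. Their algorithms accept any sequence $(z_n^*)_n$ of scalarizing functionals, which may come, for instance, from a decision maker whose preferences change. In exchange, the $n$-th backward step is taken over $\Omega_n=\{x:\Phi(x)\leqq_C\Phi(x_n)\}$. This set involves both $F$ and $G$, so much of the benefit of splitting is lost. Two of the questions in [1, Section 5] are whether the sets $\Omega_n$ can be avoided, and which rates hold beyond the non-inertial case with constant $(z_n^*)_n$.

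For bounded problems with $m\geq 2$ objectives we find the optimal worst-case rate of deterministic methods that use the prescribed scalarizations and no sets $\Omega_n$. The upper bounds are in Theorem 2.1. The matching lower bounds, for infinite-dimensional spaces, are in Theorem 3.1.

| | optimal order | $m=2$ | $m=3$ |
|---|---|---|---|
| with inertia | $n^{-2(m+3)/(m^2+4m-1)}$ | $n^{-10/11}$ | $n^{-3/5}$ |
| without inertia | $n^{-2/(m+1)}$ | $n^{-2/3}$ | $n^{-1/2}$ |

The constants depend only on $m$, and nothing is assumed about the variation of $(z_n^*)_n$. For $m=1$ the formulas give the rates of FISTA and ISTA [3]. It is essential that $z_n^*$ be known before the step is made. Theorem 4.1 shows that arbitrary weakly efficient solutions of unconstrained proximal problems do not suffice to solve the problem at all.

The known multiobjective rates $O(1/n)$ and $O(1/n^2)$ in [4–6] concern methods that select their own weights through a min–max subproblem. They do not apply when the weights are prescribed. The lower bounds in [7] are lifted from scalar problems, and their exponents do not depend on $m$. Exponents depending on $m$ are familiar from the approximation of the entire upper image (cf. [8]), whereas our lower bound concerns finding a single solution.

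Several ingredients have earlier sources. The extrapolation is of FISTA type, and the distinction between serious and null steps comes from bundle methods. Running one gradient method on each cell of a parameter space appears in online learning [9]. Our cells are formed in a variable that combines a point and a normal, as in Minty's parametrization and in the approximation of convex bodies [10]. The lower bound uses a resisting oracle [11] and the interpolation viewpoint of [12]. Its mechanism is related to the loss of acceleration under inexact oracles [13].

Let $X$ be a real Hilbert space, $m\ge2$ and $d=m-1$. Let $C\subseteq\mathbb R^m$ be a closed convex pointed cone with dual cone $C^*$, and fix $e\in\operatorname{int}C$. We write $f\leqq_C f'$ when $f'-f\in C$, and attach a greatest element $\infty_C$ to $\mathbb R^m$. The set $B=\{z^*\in C^*:\langle z^*,e\rangle=1\}$ is compact, convex and $d$-dimensional. The Euclidean norm of $\mathbb R^d$ is $|\cdot|$. The letter $c$ denotes positive constants that depend only on $m$ and may change from line to line.

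Consider the problem
$$(VP)\qquad \operatorname*{WMin}_{x\in X}\ \Phi(x),\qquad \Phi=F+G.$$
Here $F:X\to\mathbb R^m$ and $G:X\to\mathbb R^m\cup\{\infty_C\}$ are $C$-convex, and $G$ is proper. For each $z^*\in B$ we assume that $(z^*F)=\langle z^*,F(\cdot)\rangle$ has an $L$-Lipschitz continuous gradient, where $L>0$, and that $(z^*G)$ is lower semicontinuous. We measure the error of $x\in\operatorname{dom}G$ by
$$\omega(x)=\sup\{t\in\mathbb R:\ \Phi(u)+te\leqq_C\Phi(x)\text{ for some }u\in\operatorname{dom}G\},$$
and put $\omega(x)=+\infty$ outside $\operatorname{dom}G$. Then $\omega\geq0$, and $\omega(x)=0$ if and only if $x$ is weakly efficient. For $C=\mathbb R^m_+$ and $e=(1,\dots,1)$ this is the merit function used in [4,5].

In Sections 2 and 3 a starting point $x_1\in\operatorname{dom}G$ and a number $R>0$ are given such that
$$\|x-x_1\|\le R,\qquad |\langle z^*,\Phi(x)-\Phi(x_1)\rangle|\le LR^2\qquad\forall x\in\operatorname{dom}G\ \ \forall z^*\in B.\tag{A}$$

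**Remark 1:** Condition (A) holds for large $R$ whenever $\operatorname{dom}G$ and $G(\operatorname{dom}G)$ are bounded. The portfolio problem in [1, Section 4] is an example.

The unconstrained forward–backward operator of $z^*\in B$ is
$$T_{z^*}(y)=\operatorname*{argmin}_{x\in X}\Big\{(z^*G)(x)+\frac L2\Big\|x-y+\frac1L\nabla(z^*F)(y)\Big\|^2\Big\}.$$

**Lemma 1.1 (cf. [3, Lemma 2.3]):** *If $x^+=T_{z^*}(y)$ and $u\in\operatorname{dom}G$, then*
$$\langle z^*,\Phi(x^+)-\Phi(u)\rangle\le\frac L2\big(\|y-u\|^2-\|x^+-u\|^2\big).\tag1$$

**Proof:** Convexity and the descent lemma give
$$\langle z^*,F(x^+)-F(u)\rangle\le\langle\nabla(z^*F)(y),x^+-u\rangle+\tfrac L2\|x^+-y\|^2.$$
The optimality of $x^+$ gives
$$\langle z^*,G(x^+)-G(u)\rangle\le\langle L(y-x^+)-\nabla(z^*F)(y),x^+-u\rangle.$$
The sum of these inequalities is (1). □

**Remark 2:** For comparison, suppose that $x_{k+1}$ is defined like $T_{z_k^*}(x_k)$, but with the minimum taken over $\Omega_k$. Then (1) holds for $u\in\Omega_k$. If $\Phi(u)+te\leqq_C\Phi(x_{n+1})$ and $t\ge0$, then $u\in\Omega_k$ and $\langle z_k^*,\Phi(x_{k+1})-\Phi(u)\rangle\ge t$ for all $k\le n$. Under (A), summation gives $\omega(x_{n+1})\le LR^2/(2n)$, however the $z_k^*$ are chosen.

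We use coordinates adapted to the cone. By John's theorem [14], every convex body in $\mathbb R^d$ has an affine image lying between the balls of radii $1$ and $d$ centred at $0$. Hence there is an affine bijection $w\mapsto z^*(w)$ from $\mathbb R^d$ onto $\{z^*:\langle z^*,e\rangle=1\}$ such that $W=\{w:z^*(w)\in B\}$ lies between these balls. Define linear maps $\varphi:\mathbb R^m\to\mathbb R$ and $\psi:\mathbb R^m\to\mathbb R^d$ by
$$\langle z^*(w),f\rangle=\varphi(f)+\langle w,\psi(f)\rangle .$$
The map $(\psi,\varphi)$ is an isomorphism, with $\psi(e)=0$ and $\varphi(e)=1$. We write $z_n^*=z^*(w_n)$.

Under (A) we may replace $\Phi$ by $(\Phi(x_1+R\,\cdot)-\Phi(x_1))/(LR^2)$. This preserves forward–backward steps and divides $\omega$ by $LR^2$. The algorithm and the proofs in Sections 2 and 3 are therefore written for $L=R=1$ and $x_1=0$.

## 2. Inertial forward–backward algorithm without level set constraints

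In this section we also normalize $\Phi(x_1)=0$. Since $W$ contains the unit ball, (A) yields
$$|\varphi(\Phi(x))|+|\psi(\Phi(x))|\le1\qquad\forall x\in\operatorname{dom}G.\tag2$$

The algorithm maintains a partition of $Q^0=[-d-2,d+2)^d$ into half-open dyadic subcubes, called *active*. For a cube $Q$ of diameter $\delta_Q$, put
$$\theta_Q=\min\{1,\delta_Q^{4/(d+4)}\},\qquad N_Q=\lceil\theta_Q/\delta_Q^2\rceil .$$

**Algorithm 1:** *Initially only $Q^0$ is active. Each cube $Q$ receives the vector $v_Q=x_1$ when it becomes active. Perform the following steps.*

1. *Let $n=1$.*
2. *Read $z_n^*\in B$ and choose $p_n\in\{x_1,\dots,x_n\}$ minimizing $\langle z_n^*,\Phi(\cdot)\rangle$. Let $Q=Q_n$ be the active cube containing $s_n=w_n-\psi(\Phi(p_n))$.*
3. *Compute*
$$y_n=p_n+\theta_Q(v_Q-p_n),\qquad x_{n+1}=T_{z_n^*}(y_n),\qquad \eta_n=\langle z_n^*,\Phi(p_n)-\Phi(x_{n+1})\rangle .$$
4. *If $\eta_n>\theta_Q\delta_Q^2$, call the step serious. Otherwise call it a null step of $Q$ and set $v_Q:=p_n+(x_{n+1}-p_n)/\theta_Q$. After the $N_Q$-th null step of $Q$, replace $Q$ by its $2^d$ dyadic children.*
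5. *Report $\hat x_n=p_k$, where $k\le n$ minimizes $\delta_{Q_k}$. Let $n:=n+1$ and go to Step 2.*

By (2) one has $|s_n|\le d+1$, so the algorithm is well defined.

**Remark 3:** Suppose that step $n$ is null, $Q_{n+1}=Q_n=Q$ and $p_{n+1}=x_{n+1}$. Then $y_{n+1}=x_{n+1}+(1-\theta_Q)(x_{n+1}-p_n)$, which is an ordinary inertial step. If one takes $\theta_Q=1$ for all cubes instead, each $y_n$ is one of $x_1,\dots,x_n$. We call this the *non-inertial variant*. Both versions make one forward–backward step and one evaluation of $\Phi$ per iteration, and both store all iterates.

The points $p_n$ also follow the prescribed scalarizations. To express this, put
$$\gamma_n=\inf_{w\in W}\Big\{\langle z^*(w),\Phi(p_n)\rangle-\inf_{x\in X}\langle z^*(w),\Phi(x)\rangle+\frac{LR^2}2|w-w_n|^2\Big\}.$$
A small $\gamma_n$ means that $p_n$ is nearly optimal for a scalarization close to $z_n^*$. The definition of $\omega$ gives $\omega(p_n)\le\gamma_n$.

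**Theorem 2.1:** *Assume (A), let $(z_n^*)_n\subseteq B$ be arbitrary, and let*
$$\kappa=\kappa_m=\frac{2(m+3)}{m^2+4m-1}.$$
*Then Algorithm 1 has the following properties.*

*(a) One has $\omega(\hat x_n)\le cLR^2n^{-\kappa}$ for all $n\geq1$.*

*(b) For every $\varepsilon>0$, at most $c(LR^2/\varepsilon)^{1/\kappa}$ indices $n$ satisfy $\gamma_n>\varepsilon$.*

*(c) All weak cluster points of $(p_n)_n$ and $(\hat x_n)_n$ are weakly efficient solutions to $(VP)$.*

*The non-inertial variant has the same properties with $\kappa=2/(m+1)$.*

The proof needs some preparation. The upper image $P=\Phi(\operatorname{dom}G)+C$ is convex. It is also closed. Indeed, if $\Phi(u_k)\leqq_C f_k\to f$, then a weak cluster point $u$ of the bounded sequence $(u_k)_k$ satisfies $\langle z^*,\Phi(u)\rangle\le\langle z^*,f\rangle$ for all $z^*\in B$, so $f\in P$.

For $s\in\mathbb R^d$ and a nonempty closed convex set $S\subseteq P$, define
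$$E_s(f)=\varphi(f)+\langle s,\psi(f)\rangle+\tfrac12|\psi(f)|^2,\qquad M_S(s)=\min_{f\in S}E_s(f).$$
The minimum is attained, because $\varphi\ge-1$ on $P$ and hence $E_s$ is coercive there. The function $M_S$ is finite and concave, thus continuous. Put
$$P_n=\operatorname{conv}\{\Phi(x_1),\dots,\Phi(x_n)\},\qquad D_n=M_{P_n}-M_P,\qquad f_n=\Phi(p_n).$$
Then $0\le D_{n+1}\le D_n$. We shall use the identity
$$E_s(f)=\langle z_n^*,f\rangle+\tfrac12|s-s_n+\psi(f-f_n)|^2-\tfrac12|s-w_n|^2.\tag3$$

**Lemma 2.1:** *Let $s,s'\in\mathbb R^d$ and $n\ge1$.*

*(a) If $f$ minimizes $E_s$ over $S$, then $E_{s'}(f)\le M_S(s')+\frac12|s'-s|^2$.*

*(b) One has $D_n(s')\le2D_n(s)+|s'-s|^2$.*

*(c) The point $f_n$ minimizes $E_{s_n}$ over $P_n$, and*
$$\gamma_n\le D_n(s_n)=\max_{f\in P}\big\{\langle z_n^*,f_n-f\rangle-\tfrac12|\psi(f-f_n)|^2\big\}.\tag4$$

**Proof:** (a) First-order optimality gives $E_s(f')\ge E_s(f)+\frac12|\psi(f'-f)|^2$ for $f'\in S$. Therefore
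$$E_{s'}(f')-E_{s'}(f)\ge\langle s'-s,\psi(f'-f)\rangle+\tfrac12|\psi(f'-f)|^2\ge-\tfrac12|s'-s|^2.$$

(b) Let $f$ and $\bar f$ minimize $E_s$ over $P_n$ and $P$, respectively, and put $\pi=\psi(f-\bar f)$. From $M_{P_n}(s')\le E_{s'}(f)$ and from (a) applied to $P$, we get
$$0\le D_n(s')\le D_n(s)+\langle s'-s,\pi\rangle+\tfrac12|s'-s|^2\qquad\forall s'.$$
The choice $s'=s-\pi$ gives $|\pi|^2\le2D_n(s)$. Young's inequality now yields (b).

(c) Since $f_n$ minimizes $\langle z_n^*,\cdot\rangle$ over $P_n$, the first assertion and the equality in (4) follow from (3) with $s=s_n$.

Let $\bar f$ minimize $E_{s_n}$ over $P$, and put $\bar w=s_n+\psi(\bar f)$. The gradient of $E_{s_n}$ at $\bar f$ is $z^*(\bar w)$, so $\bar f$ minimizes $\langle z^*(\bar w),\cdot\rangle$ over $P$. As $P+C=P$, it follows that $\bar w\in W$. Finally, $\psi(f_n-\bar f)=w_n-\bar w$, whence
$$D_n(s_n)=\langle z^*(\bar w),f_n-\bar f\rangle+\tfrac12|w_n-\bar w|^2\ge\gamma_n.\qquad\square$$

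The next statement shows that the size of an active cube certifies the accuracy reached on it.

**Lemma 2.2:** *If $Q$ is active at the beginning of iteration $n$, then $D_n\le20\delta_Q^2$ on $Q$.*

**Proof:** On $Q^0$ one has $D_1(s)\le1+|s|^2/2\le20\delta_{Q^0}^2$. Since $(D_n)_n$ is nonincreasing and the children of $Q$ have diameter $\delta_Q/2$, it suffices to show that $D_n\le5\delta_Q^2$ on $Q$ when $Q$ is split at iteration $n$.

Write $\delta=\delta_Q$ and $\theta=\theta_Q$. Fix $s\in Q$, let $\bar f$ minimize $E_s$ over $P$, and take $u\in\operatorname{dom}G$ with $\Phi(u)\leqq_C\bar f$. For each null step $k$ of $Q$, identity (3) and Lemma 2.1(a),(c) give
$$\langle z_k^*,f_k-\Phi(u)\rangle\ge\langle z_k^*,f_k-\bar f\rangle\ge E_{s_k}(f_k)-E_{s_k}(\bar f)\ge D_k(s_k)-\tfrac12\delta^2.$$

Let $v$ and $v^+$ be the values of $v_Q$ before and after this step, and put $\tilde u=(1-\theta)p_k+\theta u$. Then $y_k-\tilde u=\theta(v-u)$ and $x_{k+1}-\tilde u=\theta(v^+-u)$. Applying (1) at $\tilde u$ and using convexity, we obtain
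$$\theta\langle z_k^*,f_k-\Phi(u)\rangle\le\eta_k+\frac{\theta^2}2\big(\|v-u\|^2-\|v^+-u\|^2\big).$$

Here $\eta_k\le\theta\delta^2$. The vector $v_Q$ starts at $0$ and changes only at null steps of $Q$, and $\|u\|\le1$. Summing over these $N_Q$ steps gives
$$\sum_kD_k(s_k)\le\tfrac32N_Q\delta^2+\tfrac12\theta\le2N_Q\delta^2.$$
Thus $D_k(s_k)\le2\delta^2$ for one of them. By Lemma 2.1(b), $D_n\le D_k\le5\delta^2$ on $Q$. □

The serious steps are counted by a volume argument.

**Lemma 2.3:** *Let $0<\eta\le\min\{\varepsilon,1\}$. The number of indices $n$ with $D_n(s_n)\le\varepsilon$ and $\eta_n\ge\eta$ is at most*
$$c\,\eta^{-d/2}\Big(\frac\varepsilon\eta+\sqrt{\frac\varepsilon\eta}\,\ln\big(2+\varepsilon^{-1}\big)\Big).$$

**Proof:** Fix such an index $n$. We first claim that
$$\langle z_n^*,f_n-f\rangle\le\varepsilon+\sqrt{2\varepsilon}\,|\psi(f-f_n)|\qquad\forall f\in P.\tag5$$
If $|\psi(f-f_n)|\le\sqrt{2\varepsilon}$, this is immediate from (4). Otherwise, apply (4) to $f_n+\tau(f-f_n)$ with $\tau=\sqrt{2\varepsilon}/|\psi(f-f_n)|$.

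Let $\pi_n=\psi(\Phi(x_{n+1})-f_n)$ and $r_n=|\pi_n|\le2$. Consider the tube
$$U_n=\{s\in\mathbb R^d:\ |s-s_n+\tau\pi_n|^2\le\eta/2\text{ for some }\tau\in[1/2,1]\}.$$
By (2) it lies in the ball $\Lambda$ of radius $d+2$ centred at $0$. It contains a ball of radius $\sqrt{\eta/2}$, as well as a cylinder of that radius and of length $r_n/2$. Hence
$$\operatorname{vol}U_n\ge c\,\eta^{(d-1)/2}\max\{\sqrt\eta,r_n\}.\tag6$$

For $s\in U_n$ put $\lambda_n(s)=\langle z_n^*,f_n\rangle-\frac12|s-w_n|^2$. Identity (3) gives $M_{P_n}(s)\ge\lambda_n(s)$. Evaluating (3) at $f_n+\tau(\Phi(x_{n+1})-f_n)\in P_{n+1}$, with $\tau$ as in the definition of $U_n$, gives $M_{P_{n+1}}(s)\le\lambda_n(s)-\eta/4$. Moreover, (3) and (5) imply
$$\begin{aligned}\lambda_n(s)-M_P(s)&\le\sup_{b\in\mathbb R^d}\big\{\varepsilon+\sqrt{2\varepsilon}\,|b|-\tfrac12|s-s_n+b|^2\big\}\\&\le2\varepsilon+\sqrt{2\varepsilon}\,|s-s_n|\le3\varepsilon+\sqrt{2\varepsilon}\,r_n.\end{aligned}$$

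Define
$$Z_n=\{(s,t):\ s\in U_n,\ \ \lambda_n(s)-\eta/4<t+M_P(s)<\lambda_n(s)\}.$$
Every $(s,t)\in Z_n$ satisfies $D_{n+1}(s)<t<D_n(s)$, so the sets $Z_n$ are pairwise disjoint. Furthermore,
$$Z_n\subseteq\Lambda\times(0,3\varepsilon+\sqrt{2\varepsilon}\,r_n),\qquad \operatorname{vol}Z_n=\tfrac\eta4\operatorname{vol}U_n.$$

If $r_n\le\sqrt\varepsilon$, then $Z_n\subseteq\Lambda\times(0,5\varepsilon)$. By (6) there are at most $c\,\varepsilon\eta^{-1-d/2}$ such indices.

If $2^{j-1}\sqrt\varepsilon<r_n\le2^j\sqrt\varepsilon$ with $j\ge1$, then $Z_n\subseteq\Lambda\times(0,5\cdot2^j\varepsilon)$ and $\operatorname{vol}Z_n\ge c\,2^j\sqrt\varepsilon\,\eta^{(d+1)/2}$. For each $j$ there are thus at most $c\sqrt\varepsilon\,\eta^{-(d+1)/2}$ such indices. Since $r_n\le2$, at most $c\ln(2+\varepsilon^{-1})$ values of $j$ occur. □

**Proof of Theorem 2.1:** Note that
$$\frac2{\kappa_m}=d+\frac{2(d+2)}{d+4}.\tag7$$
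We count the iterations performed in cubes of a given diameter $\delta$. First let $\delta\le1$, so that $\theta=\delta^{4/(d+4)}$. There are at most $c\delta^{-d}$ such cubes. Together they have at most
$$c\,\delta^{-d}\lceil\theta\delta^{-2}\rceil\le c\,\delta^{-2/\kappa}$$
null steps. By Lemma 2.2, we may apply Lemma 2.3 with $\varepsilon=20\delta^2$ and $\eta=\theta\delta^2$. The number of their serious steps is therefore at most
$$c\,\delta^{-d}\theta^{-1-d/2}\big(1+\sqrt\theta\,\ln(2+\delta^{-2})\big)\le c\,\delta^{-d}\theta^{-1-d/2}=c\,\delta^{-2/\kappa}.$$
Here we used that $\sqrt\theta\,\ln(2+\delta^{-2})$ is bounded for $\delta\in(0,1]$.

In the non-inertial variant the two counts are at most $c\delta^{-d-2}$ and $c\delta^{-d}\ln(2+\delta^{-2})$. Both are at most $c\delta^{-2/\kappa}$ for $\kappa=2/(m+1)$. In either variant, the finitely many diameters $\delta>1$ account for at most $c$ iterations, by the same argument with $\eta=1$.

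Summing over the dyadic diameters, we conclude that
$$\#\{n:\ \delta_{Q_n}\ge\delta\}\le c\,\delta^{-2/\kappa}\qquad\forall\delta>0.\tag8$$
Lemmas 2.1(c) and 2.2 give $\omega(p_n)\le\gamma_n\le20\delta_{Q_n}^2$. Taking $\delta=\min_{k\le n}\delta_{Q_k}$ in (8) proves (a), and taking $\delta=\sqrt{\varepsilon/20}$ proves (b).

In particular, $\omega$ tends to $0$ along both sequences in (c). Let a subsequence of one of them converge weakly to $\bar x$. By (2) we may assume that its values converge to some $\bar f$, and then $\Phi(\bar x)\leqq_C\bar f$. If $\Phi(\bar x)-\Phi(u)\in\operatorname{int}C$ for some $u$, then $\bar f-\Phi(u)-te\in\operatorname{int}C$ for some $t>0$. Hence $\omega\ge t$ along a tail of the subsequence, a contradiction. □

**Remark 4:** The number of null steps grows with $\theta_Q$, while the bound on the serious steps decreases. The exponent $4/(d+4)$ balances the two. We do not claim that $(p_n)_n$ converges, since these points follow scalarizations that may oscillate forever.

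## 3. Lower bounds

By a *forward–backward method* we mean any deterministic rule of the following kind.

- It knows $C,e,L,R,x_1,F$ and the entire sequence $(z_n^*)_n$.
- At iteration $n$ it chooses any $y_n\in X$ and receives $x_{n+1}=T_{z_n^*}(y_n)$.
- Before and after each iteration it may evaluate $\Phi$ at finitely many points of its choice.
- After the last iteration it returns any point $\hat x\in X$.

The method is *non-inertial* if always $y_n\in\operatorname{conv}\{x_1,\dots,x_n\}$. Its memory and its other computations are unrestricted.

**Theorem 3.1:** *Let $X$ be infinite-dimensional, let $C,e,L,R,x_1$ be given, and let $\bar n\ge1$.*

*(a) There is a sequence $(z_n^*)_n\subseteq B\cap\operatorname{int}C^*$ with the following property. For every forward–backward method making $\bar n$ iterations, there is a problem $(VP)$ satisfying (A) on which*
$$\omega(\hat x)\ge cLR^2\,\bar n^{-\kappa_m}.$$

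*(b) For non-inertial methods the same statement holds with $2/(m+1)$ in place of $\kappa_m$.*

*In both cases one can take $F=0$, and $G$ affine on its domain, which is a simplex.*

**Proof:** We treat both cases together and denote the respective exponent by $\kappa$.

*Step 1: the scalarizations.* Put
$$K=\big\lceil(2^{d+2}\bar n)^{\kappa/2}\big\rceil,\qquad \varepsilon=\frac1{144d^3K^2}.$$
Then $\varepsilon\ge c\,\bar n^{-\kappa}$, so it suffices to force $\omega(\hat x)\ge\varepsilon$. Choose
$$q=\lfloor K^{2/(d+4)}\rfloor,\ \ J=q^2\quad\text{in case (a)},\qquad q=1,\ \ J=4d^3K^2\quad\text{in case (b)}.$$
Let $g=\sqrt{\varepsilon/J}$ and $N=K^dq^dJ$. In both cases $gq\le\sqrt\varepsilon$ and $N\ge2^{-d-2}K^{2/\kappa}\ge\bar n$, where (7) is used in case (a). We may assume that the method makes $N$ iterations, by letting it continue with $y_n=x_1$ and ignore the answers.

Enumerate
$$\{0,\dots,K-1\}^d\times\{0,\dots,q-1\}^d\times\{0,\dots,J-1\}$$
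as $(\alpha_n,\beta_n,j_n)$, $1\le n\le N$, with $(j_n)_n$ nondecreasing. Call $\alpha_n$ the *block* and $(\alpha_n,\beta_n)$ the *site* of $n$. Define
$$w_n=6\sqrt\varepsilon\,\alpha_n+3g\beta_n+\frac{j_ng}J(1,0,\dots,0).$$
These points lie in the cube $[0,6\sqrt\varepsilon K]^d$, whose diameter is $1/(2d)$. Hence $z_n^*=z^*(w_n)\in B\cap\operatorname{int}C^*$. For $i\ne n$ one has
$$|w_i-w_n|\ge\begin{cases}g/J&\text{always},\\2g&\text{if the sites differ},\\3\sqrt\varepsilon&\text{if the blocks differ}.\end{cases}\tag9$$

Let $f(w,t)\in\mathbb R^m$ be the vector with $\psi=-w$ and $\varphi=t+|w|^2/2$. Then $f(w,t)=f(w,0)+te$, and
$$\langle z_n^*,f(w,t)-f(w_n,t')\rangle=t-t'+\tfrac12|w-w_n|^2.\tag{10}$$
Fix $\sigma>0$ with $\sigma^2\le\min\{g^2/(2J^2),1/(4N)\}$.

*Step 2: the answers.* Assign to $x_1=0$ the value $f(w_1,\varepsilon)$. When $y_n$ is submitted, choose orthonormal vectors $a_n,b_n$ that are orthogonal to all earlier $a_k,b_k$ and to all points submitted so far. This includes $y_n$ and the evaluation points. Put
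$$A_n=\Big\{\sum_{k\le n}\lambda_ka_k+\sum_{k<n}\mu_kb_k:\ \lambda_k\ge0,\ \sum_k\lambda_k^2\le\tfrac14,\ 0\le\mu_k\le\sigma\Big\}.$$

In case (a), let $\hat h_n$ be the maximum of the affine functions
$$\ell_{n,k}(x)=-g\langle a_k,x\rangle-g^2\big(j_k+\mathbf 1_{\beta_k\ne\beta_n}\big)$$
over all $k\le n$ in the block of $n$. In case (b), let $\hat h_n(x)=-g\langle a_{k(n)},x\rangle$, where $k(n)$ is the first index in that block. Define
$$\xi_n=\operatorname*{argmin}_{x\in A_n}\big\{\hat h_n(x)+\tfrac12\|x-y_n\|^2\big\},\qquad t_n=\hat h_n(\xi_n).$$
Return $x_{n+1}=\xi_n+\sigma b_n$ and assign to it the value $f(w_n,t_n)$.

Because of the new directions $b_n$, the points $x_1,x_2,\dots$ are affinely independent. Answer an evaluation request by affine interpolation if the point lies in the convex hull of the $x_k$ constructed so far, and by $\infty_C$ otherwise.

*Step 3: properties of the completed run.* Define $A$ like $A_n$, but with both sums over $k\le N$. In case (a), let $h_n$ be the maximum of the $\ell_{n,k}$ over all $k\le N$ in the block of $n$, and put
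$$\bar u_n=\frac{3\varepsilon}g\sum_{k:\,\alpha_k=\alpha_n}a_k.$$
In case (b), put $h_n=\hat h_n$ and $\bar u_n=a_{k(n)}/2$. We claim the following.

(i) One has $h_n\le0$ on $A$. If $i$ and $n$ have the same site, then $h_n=h_i$. If they have the same block, then $h_n\le h_i+g^2$.

(ii) One has $\bar u_i\in A$. If $i$ and $n$ have the same block, then $h_n(\bar u_i)\le-3\varepsilon$.

(iii) One has $h_n(\xi_n)=t_n\ge-\varepsilon$.

Property (i) follows from the definitions. For (ii), note that $\|\bar u_i\|^2=9\varepsilon q^{d+4}\le9\varepsilon K^2\le1/16$ in case (a), and that $g=6\varepsilon$ in case (b).

To prove (iii) in case (a), let $\lambda=\langle a_n,\xi_n\rangle$. If $\lambda>g$, lowering this coordinate to $g$ keeps the point in $A_n$. Since $a_n\perp y_n$, it changes the minimized function by at most $g(\lambda-g)-(\lambda^2-g^2)/2<0$, which is impossible. Hence $\lambda\le g$, and
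$$t_n\ge\ell_{n,n}(\xi_n)\ge-g^2(j_n+1)\ge-\varepsilon.$$
An index $k>n$ in the same block has $j_k>j_n$, or else $j_k=j_n$ and $\beta_k\ne\beta_n$. As $\langle a_k,\xi_n\rangle=0$, it follows that $\ell_{n,k}(\xi_n)\le-g^2(j_n+1)\le t_n$. Thus $h_n(\xi_n)=t_n$.

In case (b), $y_n\in\operatorname{conv}\{x_1,\dots,x_n\}\subseteq A_n$, and $\xi_n$ is the projection of $y_n+ga_{k(n)}$ onto $A_n$. This projection multiplies the nonnegative $a$-coordinates by a factor at most $1$. So the largest $a_{k(n)}$-coordinate among the iterates grows by at most $g$ at each of the $J$ iterations of this block, and it does not grow at other iterations. Hence $t_n\ge-g^2J=-\varepsilon$, and (iii) is proved.

Now take $x\in A$ and delete its components along $a_k$ for $k>n$ and along $b_k$ for $k\ge n$. All these vectors are orthogonal to $y_n$. The resulting point $x'\in A_n$ satisfies $\hat h_n(x')\le h_n(x)$ and $\|x'-y_n\|\le\|x-y_n\|$. By (iii), $\xi_n$ therefore minimizes $h_n+\frac12\|\cdot-y_n\|^2$ over $A$. Consequently,
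$$\langle y_n-\xi_n,x-\xi_n\rangle\le h_n(x)-t_n\qquad\forall x\in A.\tag{11}$$

*Step 4: the problem.* Choose orthonormal vectors $b_1',\dots,b_N'$ that are orthogonal to all $a_k,b_k$, to all submitted points and to $\hat x$. Assign to $u_i=\bar u_i+\sigma b_i'$ the value $f(w_i,-2\varepsilon)$. The points $x_1,\dots,x_{N+1},u_1,\dots,u_N$ are the vertices of a simplex $\Sigma$. Let $F=0$. Let $G$ be the affine interpolation of the assigned values on $\Sigma$, and $\infty_C$ elsewhere.

Then $G$ is proper and $C$-convex, and its scalarizations are lower semicontinuous. All vertices have norm at most $1$. Between any two assigned values, $\psi$ differs by at most $1/(2d)$ and $\varphi$ by at most $1/8+3\varepsilon$. Since $|w|\le d$ on $W$, condition (A) holds.

We verify that $x_{n+1}=T_{z_n^*}(y_n)$. This means that
$$\langle y_n-x_{n+1},x-x_{n+1}\rangle\le\langle z_n^*,G(x)-G(x_{n+1})\rangle\qquad\forall x\in\Sigma.\tag{12}$$
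Both sides are affine in $x$, so let $x\neq x_{n+1}$ be a vertex, with value $f(w,t)$. Inequality (11) applies to $x$, since the components along the $b_i'$ affect neither of its sides. As $b_n$ is orthogonal to $y_n$ and $\xi_n$, the left-hand side of (12) equals
$$\langle y_n-\xi_n,x-\xi_n\rangle-\sigma\langle b_n,x\rangle+\sigma^2\le h_n(x)-t_n+\sigma^2.$$
By (10) it remains to show that
$$h_n(x)+\sigma^2\le t+\tfrac12|w-w_n|^2.$$
This follows from (9), (i)–(iii) and $\sigma^2\le g^2\le\varepsilon$, case by case.

- If $x=x_1$, then $h_n(x)\le0$ and $t=\varepsilon$.
- If $x=x_{i+1}$, where $i\ne n$ has the same site as $n$, then $h_n(x)=t$ and $\frac12|w-w_n|^2\ge g^2/(2J^2)\ge\sigma^2$.
- If $x=x_{i+1}$, where $i$ has the same block but another site, then $h_n(x)\le t+g^2$ and $\frac12|w-w_n|^2\ge2g^2$.
- If $x=u_i$, where $i$ has the same block as $n$, then $h_n(x)\le-3\varepsilon=t-\varepsilon$.
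- If $x\in\{x_{i+1},u_i\}$, where $i$ has another block, then $h_n(x)\le0$, $t\ge-2\varepsilon$ and $\frac12|w-w_n|^2\ge9\varepsilon/2$.

Thus (12) holds. All vertices have nonnegative $b$- and $b'$-coordinates. Hence a point of $\Sigma$ that is orthogonal to all $b_k$ with $k\ge n$ and to all $b_k'$ belongs to $\operatorname{conv}\{x_1,\dots,x_n\}$. The evaluation requests were therefore answered correctly as well. Being deterministic, the method performs exactly the constructed run on this problem.

*Step 5: the error.* If $\hat x\notin\Sigma$, then $\omega(\hat x)=+\infty$. Otherwise $\hat x$ is a convex combination $\lambda_0x_1+\sum_{i=1}^N\lambda_ix_{i+1}$, because it is orthogonal to all $b_k'$. For $u=\lambda_0u_1+\sum_{i=1}^N\lambda_iu_i$ we obtain
$$G(\hat x)-G(u)=\Big(3\varepsilon\lambda_0+\sum_{i=1}^N\lambda_i(t_i+2\varepsilon)\Big)e.$$
By (iii) the coefficient of $e$ is at least $\varepsilon$. Hence $\omega(\hat x)\ge\varepsilon$. □

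**Remark 5:** Step 5 applies to each of $x_1,\dots,x_{N+1}$, so the count in Theorem 2.1(b) is also of optimal order. Moreover, $\kappa_m<1$ for every $m\ge2$. In the present model, no choice of inertial or memory terms recovers the rate of Remark 2.

**Remark 6:** The exponent $1/\kappa_m=d/2+(d+2)/(d+4)$ has two sources. There are about $\varepsilon^{-d/2}$ blocks, each carrying its own scalar problem. Within a block, small changes of the weight perturb that problem by up to $g^2$. This raises its cost from the usual $\varepsilon^{-1/2}$ to $\varepsilon^{-(d+2)/(d+4)}$ steps.

## 4. Arbitrary weakly efficient solutions to the intermediate problems

In [1,2] the backward step is stated as the choice of any weakly efficient solution to an intermediate vector problem. For $F=0$ and $L=1$, and without $\Omega_n$, this problem is
$$(VP_y)\qquad\operatorname*{WMin}_{x\in X}\ \big[G(x)+\tfrac12\|x-y\|^2e\big].$$
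Every $T_{z^*}(y)$ with $z^*\in B$ is a weakly efficient solution to $(VP_y)$. A solver may thus pick $z^*$ after seeing $y$. With the constraints $\Omega_n$ the argument of Remark 2 is unaffected by this freedom. Without them we have the following result, in which (A) is not imposed.

**Theorem 4.1:** *Let $X=\mathbb R^2$. There are continuous $C$-convex functions $G_+,G_-:X\to\mathbb R^m$ with compact level sets, and a map $y\mapsto z_y^*\in B$, with the following properties.*

*(a) For every $y\in X$, the point $T_{z_y^*}(y)$ and its objective value are the same for $G_+$ and $G_-$.*

*(b) The corresponding errors satisfy $\omega_+(x)+\omega_-(x)\ge1/100$ for all $x\in X$.*

*Consequently, a method that observes only these solutions to $(VP_y)$, their values and their scalarizations cannot make the error tend to $0$ on both problems, however it chooses the points $y$.*

**Proof:** Write $x=(\xi,\zeta)$, and put
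$$\chi_0(\zeta)=\tfrac12\zeta^2,\qquad\chi_\pm(\zeta)=\max\big\{\tfrac12\zeta^2,\ \tfrac1{100}\mp\tfrac1{20}\zeta\big\}.$$
Then $\chi_\pm\ge\chi_0$, with equality for $|\zeta|\ge1/5$. For $\iota\in\{0,+,-\}$ define $G_\iota$ by
$$\psi(G_\iota(x))=(-\xi-\zeta,0,\dots,0),\qquad\varphi(G_\iota(x))=\tfrac12(\xi+\zeta)^2+\chi_\iota(\zeta).$$
Each $G_\iota$ is the sum of a linear map and a convex function multiplied by $e$, hence it is $C$-convex. Its level sets are compact, since $\langle z^*(0),G_\iota(\cdot)\rangle$ is coercive.

Given $y=(y',y'')$, let $\tau=1$ if $2y''\ge y'$ and $\tau=-1$ otherwise. Put $z_y^*=z^*((\tau,0,\dots,0))$. For $G_0$, the point $T_{z_y^*}(y)$ solves
$$2\xi+\zeta=y'+\tau,\qquad\xi+3\zeta=y''+\tau.$$
Thus $|\zeta|=|2y''-y'+\tau|/5\ge1/5$. At this point $G_\pm=G_0$, while $G_0\leqq_CG_\pm$ everywhere. It is therefore the proximal point for $G_+$ and $G_-$ too, which proves (a).

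Moving $\zeta$ to $\pm1/10$ while keeping $\xi+\zeta$ fixed changes $G_\pm$ only by a multiple of $e$. Since $\chi_\pm(\pm1/10)=1/200$, we get
$$\omega_\pm(x)\ge\chi_\pm(\zeta)-\tfrac1{200}\ge\tfrac1{200}\mp\tfrac1{20}\zeta.$$
Adding the two inequalities gives (b). By (a), a method produces the same points on both problems, and the last assertion follows. □

**Remark 7:** In infinite dimensions, finitely many additional evaluations do not help a deterministic method. Let $X=\mathbb R^2\times H$, with $H$ an infinite-dimensional Hilbert space, and write $x=(\xi,\zeta,x')$. Replace $\chi_\pm(\zeta)$ by $\max\{\zeta^2/2,\ 1/50-\langle a,x'\rangle\}$, where $a\in H$ is a unit vector. At points orthogonal to $a$, neither the values nor the above answers depend on $a$. After any finite run we may therefore choose $a$ orthogonal to all submitted points and to the output $\hat x$. This gives $\omega(\hat x)\ge1/50$.

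## 5. Conclusions and further research

For bounded problems with finitely many objectives and prescribed scalarizations, the level set constraints of [1] can be replaced by memory, with all weak cluster points remaining weakly efficient. The optimal dimension-free rate of deterministic forward–backward methods is then $n^{-2(m+3)/(m^2+4m-1)}$. It is strictly better than the optimal non-inertial rate, and strictly worse than the rate $1/n$ available with the constraints. If the solver of the intermediate problem chooses the scalarization, unconstrained backward steps alone are insufficient.

Several questions remain open. Our lower bounds use functions $G$ with no uniform Lipschitz bound, so faster rates may be possible when $G=0$ or when such a bound is imposed. Randomized methods are not covered by Theorem 3.1. Finally, Algorithm 1 stores all its iterates, and we do not know how much memory the optimal rate requires.
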